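# FastForward: A Tight Factor of Two between Online and Clairvoyant Stall Exponents in Large CDNs with Poisson Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing analyses of the stall duration tail probability (SDTP) in content distribution networks (CDNs) fix a static scheduling rule and tune an upper bound. This paper studies the smallest SDTP that any routing and bandwidth allocation policy can achieve. We consider any stable network with constant link capacities, static cache content, unlimited buffers and Poisson requests. Demand and capacity grow by a common factor $n$, while the videos and the stall threshold stay fixed, so the optimal SDTP decays exponentially in $n$.

We present an online policy that solves one linear program per time slot. Its exponent is at least half, up to an arbitrarily small loss, of the best exponent of a clairvoyant policy that knows all future requests. Thus, on the exponential scale, knowing the future can at most square the SDTP. The constant one half cannot be improved, even for two-tier CDNs with general segment placement and restricted cache choices. If the spare capacity tends to zero after $n\to\infty$, the two exponents agree to first order, and we give their common value explicitly.

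## I. Introduction

Over-the-top video is delivered largely through CDNs, and its viewers are sensitive to interruptions of playback. A natural measure of their experience is the SDTP, the probability that a viewer stalls for more than $\sigma$ seconds in total. Alabbasi et al. [1] bound this probability when caches are selected with fixed probabilities and links are divided into fixed parallel streams. They name as the main obstacle the construction and analysis of a policy that reacts optimally to the state of the system. This leaves a basic question: how small can the SDTP be made by any policy?

Three features make the question hard. One request creates a whole sequence of deadlines. Its segments use different links, depending on what the selected cache stores. Finally, the selection is irrevocable, so a response to congestion now may load a link that is needed later.

We study the question for a large audience at a fixed threshold $\sigma$. Call a constant increase of the request rates over one time interval a *burst*. Let $e^{-nJ}$ be the probability, on the exponential scale, of the likeliest burst that cannot be served even with full knowledge of it. No policy has an exponent above $J$. Actual request sequences are far more varied than bursts and are revealed only gradually. We show that together these two difficulties cost at most a factor of two.

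The policy, FastForward, uses the fact that video may be delivered early. It takes a schedule for an entire burst, compresses the burst into one slot, and scales the schedule down to fit. The unfinished part is left to a small share of the network. The square of the remaining free share then decreases at a rate controlled by the large deviations cost of the arrivals.

The contributions, all for the model of Section III, are as follows.

- For every stable network, placement and threshold, the optimal online and clairvoyant exponents satisfy $J/2\le E_{\rm on}\le E_{\rm cl}\le J$ (Theorem 1).
- The lower bound is approached by solving one linear program per slot. The size of the program is independent of $n$, and the policy need not know $J$.
- There are two-tier CDNs, with general placement and restricted cache choices, in which $E_{\rm on}/E_{\rm cl}$ is arbitrarily close to $1/2$ (Theorem 2).
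- As the spare capacity tends to zero, both exponents obey the same explicit first-order formula, for any number of bottlenecks (Theorem 3).

Section II discusses related work, and Section III gives the model. Section IV turns stalls into deadline constraints. Section V states the main theorem, and Section VI proves it by constructing the policy. Section VII treats tightness and high load, and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Work

Stall durations under probabilistic scheduling are bounded in [1] for CDNs, in [2] for erasure-coded storage, and in [3] for multi-tier caches. We take the metric and the architecture from [1]. These papers allow random service times, which we do not, but they give no guarantee relative to all policies.

For large delay thresholds, largest weighted delay first has the optimal exponent on one server [4] and in networks with fixed routes [5]. Drift-minimizing policies have analogous properties for large queues [6]. In those limits a video of fixed length behaves as a single job, and its playback schedule does not affect the exponent.

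Our scaling is the many-sources regime. There, [7] derives large deviations principles for max-weight scheduling, and [8] gives policies with optimal delay exponent for a multi-channel downlink. The closest work is by Alanyali and Hajek [9], who compare the overflow exponents of static splitting, least load routing and optimal repacking in Erlang load sharing networks. Their model has no deadlines or prefetching, and for general topologies the exponent of least load routing is conjectured there. The guarantees in [10], [11] for multihop networks with deadlines concern timely throughput and do not determine the exponent of the missed fraction. We know of no earlier network-independent comparison between online and clairvoyant exponents for requests with several deadlines in this regime.

Theorem 1 resembles the prophet inequality [12], which compares expected rewards, but its factor two has a different origin. Controlling a constrained system through convex combinations of feasible controls is a classical idea [13]. In Theorem 3, the use of dual prices as workloads follows [14], and delaying each class in proportion to its deadline follows [4], [15].

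## III. System Model

### A. Target System

The *two-tier CDN* of [1] has an origin server and several caches. Each cache has an *origin link* from the origin server and an *edge link* toward the viewers. A request is assigned to one cache. Segments stored there cross only its edge link, and the others cross its origin link first. Our model includes this architecture and allows any topology.

### B. System Description

There are finitely many links, and link $e$ has capacity $nC_e>0$. Requests for videos $i=1,\dots,r$ form independent Poisson processes of rates $n\lambda_i>0$. Video $i$ has $L_i$ segments, each playing for $\tau$ seconds. The start-up delay is $d_s$, and we assume $d_s+\sigma>0$.

Video $i$ has its own finite nonempty set $O_i$ of delivery *options*, such as the caches that may serve it. Under option $o$, segment $g$ has size $s_{o,g}>0$ and follows a path $\mathcal P(o,g)$, a nonempty sequence of distinct links. The static cache placement is encoded in these paths.

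Each request receives its own copy of the data. Data are divisible, and a link may forward whatever the preceding link has carried. Buffers are unlimited, and the link capacities are the only limits on rates.

A vector $\phi=(\phi_o)\ge0$ *splits* $a\in\mathbb R_+^r$ if $\sum_{o\in O_i}\phi_o=a_i$ for all $i$. Its link loads are

$$(S\phi)_e=\sum_{o,g:\,e\in\mathcal P(o,g)}\phi_o s_{o,g}.$$

Vector inequalities are componentwise. We assume *stability*: some split $\phi$ of $\lambda$ satisfies $S\phi\le\rho C$ with $\rho<1$.

### C. Policies and Exponents

A policy selects an option for each request and allocates the link capacities over time. It fixes the option before sending any data of the request, and it sends nothing before the request arrives. An *online* policy uses only past arrivals and independent randomness. A *clairvoyant* policy may also use all future arrivals.

A request is *late* if its stall duration exceeds $\sigma$. A request that is rejected, meaning never served, counts as late. The SDTP of a policy is

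$$\limsup_{t\to\infty}\frac{\mathbb E[\text{number of late requests arriving in }[0,t]]}{nt\sum_i\lambda_i}.$$

Let $p_n^{\rm on}$ and $p_n^{\rm cl}$ be its infima over the two classes of policies. We write $E_{\rm on}$ and $E_{\rm cl}$ for the exponents $-\frac1n\log p_n^{\rm on}$ and $-\frac1n\log p_n^{\rm cl}$ as $n\to\infty$. Every lower bound below holds for the limit inferior, and every upper bound holds for the limit superior. Giving the videos fixed positive weights, as in [1], does not change the exponents.

## IV. Download Times and Playback Deadlines

### A. Deadlines of the Segments

Let $D_g$ be the time from the arrival of a request to the delivery of its segment $g$. Unrolling the playback recursion of [1] gives the stall duration

$$\Gamma=\max_g\big(D_g-d_s-(g-1)\tau\big)^+.$$

A request is therefore on time exactly when $D_g\le d_g$ for all $g$, where

$$d_g=d_s+\sigma+(g-1)\tau .$$

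Let $d_{\max}$ be the largest deadline of any segment.

### B. Fluid Schedules

A *fluid schedule* consists of continuous nondecreasing functions $A_o$ and $X_{o,g,e}$ that vanish for $t\le0$. They count the requests admitted to option $o$, and the copies of segment $g$ carried for them by link $e$. Along each path $\mathcal P(o,g)=(e_1,\dots,e_l)$ they satisfy

$$A_o(t)\ge X_{o,g,e_1}(t)\ge\dots\ge X_{o,g,e_l}(t)\ge A_o(t-d_g).\tag{1}$$

The usage of link $e$ is $U_e=\sum_{o,g}s_{o,g}X_{o,g,e}$. The schedule *serves* arrival rates $a(t)$ with capacities $C(t)$ if $\sum_{o\in O_i}A_o(t)=\int_0^ta_i$ and $U(t')-U(t)\le\int_t^{t'}C$ for all $0\le t\le t'$. Nonnegative combinations of schedules are schedules.

## V. Stall Duration Tail Probability

For $x\ge0$ and $z\in\mathbb R_+^r$, define

$$\ell(x)=(1+x)\log(1+x)-x,\qquad h(z)=\sum_i\lambda_i\,\ell(z_i/\lambda_i).$$

The identity $\ell(x)=x^2\int_0^1\frac{1-u}{1+ux}\,du$ and Jensen's inequality give

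$$\frac{x^2}{2(1+x/3)}\le\ell(x)\le\frac{x^2}2,\qquad h(z/w)\le\frac{h(z)}{w^2}\quad(0<w\le1).\tag{2}$$

We use three standard facts. In the first two, $\Pi$ is Poisson with mean $nm$.

- **(P1)** For fixed $x\ge0$, Cramér's theorem [16] gives $\Pr(\Pi\ge nm(1+x))=e^{-nm\ell(x)+o(n)}$.
- **(P2)** Let $I=nm\,\ell\big((\Pi/(nm)-1)^+\big)$. Chernoff's bound gives $\Pr(I\ge x)\le e^{-x}$, so $\mathbb Ee^{\theta I}\le(1-\theta)^{-1}$ for $0<\theta<1$.
- **(P3)** Suppose the requests of a slot of fixed length are all rejected on an event of probability at most $e^{-nE+o(n)}$. Then the expected number so rejected is at most $e^{-nE+o(n)}$. This follows from Hölder's inequality, since every $L^p$ norm of the number of requests is $O(n)$.

The *burst* $(z,T)$, for $z\ge0$ and $T>0$, has arrival rates $\lambda+z$ on $[0,T]$ and $\lambda$ afterwards. Its *cost* is $Th(z)$. Define

$$J=\inf\{Th(z):\text{ no fluid schedule serves }(z,T)\text{ with capacity }C\}.$$

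**Lemma 1.** *We have $0<J<\infty$ and $E_{\rm cl}\le J$.*

*Proof.* See Appendix A. ∎

The main theorem shows that an online policy achieves half of this bound.

**Theorem 1.** *In every stable network of Section III,*

$$\tfrac12J\le E_{\rm on}\le E_{\rm cl}\le J.$$

*In particular, $p_n^{\rm on}\le(p_n^{\rm cl})^{1/2-o(1)}$. For every $\varepsilon\in(0,1)$, the policy of Section VI, with $C^0=C^1=(1-\varepsilon+\varepsilon\rho)C$, has exponent at least $(1-\varepsilon)^5J/2$.*

The proof is completed in Section VI-C. As a consequence, a placement that maximizes $J$ achieves online at least half the exponent of every static placement under clairvoyant control. We do not give an efficient algorithm for that maximization.

## VI. Optimization Problem Formulation and Proposed Algorithm

### A. Problem Formulation

The parameters are $\varepsilon\in(0,1)$ and vectors $0<C^0\le C^1<C$. Set

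$$\Delta=\varepsilon d_1/3,\qquad k_g=\lfloor d_g/\Delta\rfloor-2,\qquad K=\max_gk_g .$$

Then $k_g\Delta\ge(1-\varepsilon)d_g$. Choose an even integer $H\ge2K$ with $C^1+(6K/H)C^0<C$. For integers $j$, put

$$f_j=\min\{1,(1-j/H)^+\}.$$

A *plan* is a slotted schedule. It consists of nondecreasing sequences $A_o[j]$ and $X_{o,g,e}[j]$ that vanish for $j<0$ and satisfy (1), with $A_o[j-k_g]$ as the last term. In slot $j$ it *admits* $\sum_{o\in O_i}(A_o[j]-A_o[j-1])$ of video $i$ and *uses* $U[j]-U[j-1]$. Delayed plans and nonnegative combinations of plans are plans.

For a free share $w\in[\varepsilon,1]$ and excess rates $z\ge0$, the program $\mathrm{LP}(w,z)$ minimizes $x\ge0$ over plans such that:

- in slot $0$, the plan admits $\Delta(w\lambda+z)$ and uses at most $\Delta\big(C^1-(1-w)C^0\big)$;
- in each slot $j\ge1$, it admits $\Delta xf_j\lambda$ and uses at most $\Delta xf_{j-K}C^0$.

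Thus $x$ is the share of the network committed to finishing the current work. This share also carries its part of the future mean demand, and it is released gradually.

The plan is constant from slot $H+K$ on, so this is a finite linear program. It has $O(H)$ variables for each triple $(o,g,e)$. In Theorem 1 one may take $H=O\big(d_{\max}/(\varepsilon^2(1-\rho)d_1)\big)$.

### B. Proposed Algorithm

Slot $k$ is $[k\Delta,(k+1)\Delta)$. *Batch* $k$ consists of the requests that arrive in slot $k-1$, of which $N_{k,i}$ are for video $i$. FastForward keeps a master plan, initially zero, and sets $x_k=0$ for $k\le0$. At the start of slot $k\ge1$ it takes three steps.

1. **Measure.** Compute
$$z_{k,i}=\Big(\frac{N_{k,i}}{n\Delta}-\lambda_i\Big)^+,\qquad w_k=1-\sum_{j\ge1}f_jx_{k-j}.$$
2. **Plan.** If $\mathrm{LP}(w_k,z_k)$ has value at most $w_k-\varepsilon$, accept the batch, let $x_k$ be this value, and add an optimal plan, delayed by $k$ slots, to the master plan. Otherwise reject the batch and set $x_k=0$.
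3. **Transmit.** Assign options and transmit according to slot $k$ of the master plan multiplied by $n$, rounded as in Appendix B.

Since $f_{j+1}\le(1-1/H)f_j$ for $j\ge0$, we have

$$1-w_{k+1}\le(1-1/H)(1-w_k+x_k).\tag{3}$$

By induction, $w_k\in[\varepsilon,1]$ for all $k$.

**Lemma 2.** *For all sufficiently large $n$, FastForward respects the link capacities and delivers every accepted request on time.*

*Proof.* See Appendix B. ∎

### C. Performance of the Proposed Algorithm

We analyze the policy under the following hypothesis, where $q\in\{1,2\}$ and $G>0$. Theorem 1 uses $q=2$, and Theorem 3 uses $q=1$.

> $\mathsf H(q,G)$: For every $w\in[\varepsilon,1]$, every burst $(z,T)$ with $T\ge\Delta$ and cost at most $Gw^{q-2}$ can be served with capacity $C^0+(C^1-C^0)/w$ on $[0,T]$ and capacity $C^0$ afterwards.

The next lemma is the compression step.

**Lemma 3.** *Assume $\mathsf H(q,G)$, and let*

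$$\xi=\frac{\Delta h(z)}{(1-\varepsilon)Gw^{q-1}}.$$

*If $\xi\le w$, then $\mathrm{LP}(w,z)$ has value at most $\xi$.*

*Proof.* Suppose $z\ne0$, and put $T=w\Delta/\xi\ge\Delta$. By (2), the burst $(z/w,\,T/(1-\varepsilon))$ has cost at most $Gw^{q-2}$, so the hypothesis provides a schedule for it. Replace each function $F(t)$ of this schedule by $(1-\varepsilon)F(t/(1-\varepsilon))$. The result serves $(z/w,T)$ with the same two capacities and with deadlines $(1-\varepsilon)d_g\le k_g\Delta$.

For each function $F$ of the new schedule, define

$$F[j]=\xi F(T+j\Delta)\quad(j\ge0),\qquad F[j]=0\quad(j<0).$$

These sequences form a plan. In slot $0$ it admits $\xi T(\lambda+z/w)=\Delta(w\lambda+z)$ and uses at most

$$\xi T\big(C^0+(C^1-C^0)/w\big)=\Delta\big(C^1-(1-w)C^0\big).$$

In each later slot it admits $\Delta\xi\lambda$ and uses at most $\Delta\xi C^0$.

It remains to release the share. For $m=0,\dots,H-1$, replace every sequence $F[j]$ belonging to option $o$ by $\min\{F[j],A_o[m]\}$. This preserves the inequalities defining a plan and increases no increment. The truncated plan admits as before through slot $m$ and admits nothing later. By (1), it uses nothing after slot $m+K$.

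Average these $H$ plans. The admission in slot $j$ is multiplied by $f_j$, and the bound on usage by $f_{j-K}$. The average is therefore feasible with $x=\xi$.

If $z=0$, the same construction works with any number in $(0,w]$ in place of $\xi$, so the value is zero. ∎

**Lemma 4.** *Under $\mathsf H(q,G)$, FastForward has exponent at least $(1-\varepsilon)^2G/q$.*

*Proof.* Put $\eta_k=\Delta h(z_k)$, $G'=(1-\varepsilon)G$ and $\xi_k=\eta_k/(G'w_k^{q-1})$. We always have $x_k\le\xi_k$. This follows from Lemma 3 if $\xi_k\le w_k$, and from $x_k\le w_k$ otherwise. Lemma 3 also shows that rejection of batch $k$ implies $\xi_k>w_k-\varepsilon$.

Let $u_k=1-w_k^q$ and $b=1-H^{-2}$. On $[0,1]$, the increasing function $\chi(v)=1-(1-v)^q$ satisfies $\chi((1-1/H)v)\le b\chi(v)$. This is clear for $q=1$. For $q=2$ it follows from $2-v+v/H\le(1+1/H)(2-v)$. Hence (3) and convexity of $w\mapsto w^q$ give

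$$u_{k+1}\le b\big(1-(w_k-x_k)^q\big)\le b\big(u_k+qw_k^{q-1}x_k\big)\le b\Big(u_k+\frac{q\eta_k}{G'}\Big).$$

If batch $k$ is rejected, convexity also gives

$$u_k+\frac{q\eta_k}{G'}>1-w_k^q+qw_k^{q-1}(w_k-\varepsilon)\ge1-\varepsilon^q\ge1-\varepsilon .$$

Since $u_1=0$, rejection therefore implies

$$\sum_{j=0}^{k-1}b^j\eta_{k-j}>(1-\varepsilon)^2G/q .$$

The $\eta_k$ are independent. By (P2) and Jensen's inequality, $\mathbb Ee^{\theta nb^j\eta_k}\le(1-\theta)^{-rb^j}$ for $0<\theta<1$. As $\sum_jb^j\le H^2$, Markov's inequality gives

$$\Pr(\text{batch }k\text{ is rejected})\le(1-\theta)^{-rH^2}e^{-\theta n(1-\varepsilon)^2G/q}$$

for every $k$. Apply Lemma 2 and (P3), and let $\theta\uparrow1$. ∎

*Proof of Theorem 1.* Take $C^0=C^1=(1-\varepsilon+\varepsilon\rho)C$ and $G=(1-\varepsilon)^3J$. Let $(z,T)$ have cost at most $G$. By (2), the burst $(z/(1-\varepsilon),T)$ has cost less than $J$, so it can be served with capacity $C$. By stability, the constant rates $\lambda$ can be served with capacity $\rho C$.

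Mixing these two schedules with weights $1-\varepsilon$ and $\varepsilon$ serves $(z,T)$ with capacity $C^0$. Thus $\mathsf H(2,G)$ holds, and Lemma 4 gives the exponent $(1-\varepsilon)^5J/2$. Letting $\varepsilon\downarrow0$ gives $E_{\rm on}\ge J/2$. The upper bound is Lemma 1. ∎

## VII. Evaluation of the Guarantee

### A. Tightness of the Factor Two

**Theorem 2.** *Let $1/\varepsilon\ge4$ be an integer. There is a stable two-tier CDN, with unequal segment sizes, general segment placement and a specified set of eligible caches for each video, in which*

$$E_{\rm cl}\ge1-3\varepsilon,\qquad E_{\rm on}\le\frac{(1+2\varepsilon)^2}{2-\varepsilon}.$$

*Hence the infimum of $E_{\rm on}/E_{\rm cl}$ over the networks of Section III is exactly $1/2$.*

*Proof.* See Appendix C. ∎

In the construction, a request diverted from a congested cache occupies another origin link for a long time. A clairvoyant policy keeps such requests away from the few links that will be congested later. An online policy cannot identify those links, so each episode of congestion makes the next one likelier.

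### B. Exact Exponent at High Load

Let $C=C^0+\delta\beta$ with fixed $C^0,\beta>0$. Let $\Phi$ be the set of splits $\phi$ of $\lambda$ with $S\phi\le C^0$. We call $C^0$ *critical* if $\Phi$ is nonempty but no split has $S\phi<C^0$.

For a vector $y$ in the probability simplex on the links, define

$$P_i(y)=\min_{o\in O_i}\sum_gs_{o,g}\sum_{e\in\mathcal P(o,g)}y_e,\qquad V(y)=\sum_i\lambda_iP_i(y)^2,$$

$$(R\phi)_e=\sum_{o,g:\,e\in\mathcal P(o,g)}\phi_os_{o,g}d_g,\qquad B(y)=\max_{\phi\in\Phi}\,y\cdot R\phi .$$

With $y$ read as link prices, $P_i$ is the price of video $i$ and $V$ is the variance rate of priced demand. The quantity $B$ is the largest priced backlog that the deadlines permit.

The set of bottlenecks is $Y=\{y:\lambda\cdot P(y)=y\cdot C^0\}$. When $C^0$ is critical, it is nonempty by the minimax theorem. The functions $B$ and $V$ are continuous, and they are positive on $Y$ because $y\cdot C^0>0$.

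**Theorem 3.** *If $C^0$ is critical, then*

$$\lim_{\delta\downarrow0}\frac{E_{\rm on}}\delta=\lim_{\delta\downarrow0}\frac{E_{\rm cl}}\delta=E^*:=\min_{y\in Y}\frac{2\,(y\cdot\beta)\,B(y)}{V(y)}.$$

*FastForward, with $C^1=C^0+(1-\varepsilon)\delta\beta$, approaches this limit as $\varepsilon\downarrow0$.*

*Proof.* See Appendix D. ∎

### C. Effect of Prefix Caching

Consider a two-tier CDN with unit-size segments in which every cache may serve every video. Each cache stores the first $c_i$ segments of video $i$, leaving $m_i=L_i-c_i$ uncached. Suppose the edge links have ample capacity, and the entries of $C^0$ on the origin links sum to $\sum_i\lambda_im_i$.

Then $Y$ contains only the uniform vector on the origin links. If $\bar\beta$ is the sum of $\beta$ over these links, Theorem 3 gives

$$E^*=2\bar\beta\;\frac{\sum_i\lambda_im_i\big(d_s+\sigma+\frac\tau2(L_i+c_i-1)\big)}{\sum_i\lambda_im_i^2}.$$

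Besides reducing the mean load, a cached prefix lowers the variance in the denominator and raises the average deadline of the uncached segments. For long videos, this average deadline is much larger than $d_s+\sigma$.

## VIII. Conclusion

For large networks with Poisson requests, constant capacities, static placement and unlimited buffers, single bursts determine the optimal stall exponent within a factor of two. An online policy based on linear programming approaches this guarantee, and no online policy has a better universal ratio to the clairvoyant optimum. At high load the gap vanishes to first order. It remains open whether a better constant holds for two-tier CDNs that store only prefixes, and what happens with random service times or bounded player buffers.

## References

[1] A. Alabbasi, V. Aggarwal, T. Lan, Y. Xiang, M.-R. Ra, and Y.-F. R. Chen, "FastTrack: Minimizing stalls for CDN-based over-the-top video streaming systems," arXiv:1807.01147, 2018.

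[2] A. O. Al-Abbasi and V. Aggarwal, "Video streaming in distributed erasure-coded storage systems: Stall duration analysis," arXiv:1703.08348, 2017.

[3] A. O. Al-Abbasi, V. Aggarwal, and M.-R. Ra, "Multi-tier caching analysis in CDN-based over-the-top video streaming systems," arXiv:1902.04067, 2019.

[4] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, vol. 11, pp. 1–48, 2001.

[5] A. L. Stolyar, "Control of end-to-end delay tails in a multiclass network: LWDF discipline optimality," *Ann. Appl. Probab.*, vol. 13, pp. 1151–1206, 2003.

[6] X. Lin and V. J. Venkataramanan, "On the large-deviations optimality of scheduling policies minimizing the drift of a Lyapunov function," in *Proc. Allerton Conf.*, 2009.

[7] V. G. Subramanian, T. Javidi, and S. Kittipiyakul, "Many-sources large deviations for max-weight scheduling," arXiv:0902.4569, 2009.

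[8] B. Ji, G. R. Gupta, X. Lin, and N. B. Shroff, "Low-complexity scheduling policies for achieving throughput and asymptotic delay optimality in multi-channel wireless networks," arXiv:1301.3598, 2013.

[9] M. Alanyali and B. Hajek, "On large deviations in load sharing networks," *Ann. Appl. Probab.*, vol. 8, pp. 67–97, 1998.

[10] R. Singh and P. R. Kumar, "Throughput optimal decentralized scheduling of multi-hop networks with end-to-end deadline constraints: Unreliable links," arXiv:1606.01608, 2016.

[11] C. Tsanikidis and J. Ghaderi, "Near-optimal packet scheduling in multihop networks with end-to-end deadline constraints," arXiv:2310.19077, 2023.

[12] U. Krengel and L. Sucheston, "On semiamarts, amarts, and processes with finite value," in *Probability on Banach Spaces*. Dekker, 1978.

[13] P.-O. Gutman and M. Cwikel, "Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Autom. Control*, vol. 31, 1986.

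[14] J. M. Harrison, "Brownian models of open processing networks: Canonical representation of workload," *Ann. Appl. Probab.*, vol. 10, 2000.

[15] J. A. Van Mieghem, "Due-date scheduling: Asymptotic optimality of generalized longest queue and generalized largest delay rules," *Oper. Res.*, vol. 51, 2003.

[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

## Appendix A: Proof of Lemma 1

*Finiteness and positivity.* A burst with $T=1$ and very large $z$ cannot have its first segments delivered by time $1+d_1$. Hence $J<\infty$.

For positivity, serve the mean demand immediately with capacity $\rho C$, and assign the excess of each video to one fixed option. There is $c>0$ such that, if $\|z\|\le c$, the excess can also be sent immediately. If $\|z\|>c$, convexity gives $h(z)\ge c'\|z\|$ for a constant $c'>0$. In that case, send the cumulative excess $A$ according to $X(t)=d_1^{-1}\int_{t-d_1}^tA$. This satisfies (1), and its rate is at most $T\|z\|/d_1\le Th(z)/(c'd_1)$. It fits in the capacity $(1-\rho)C$ when the cost is small. Hence $J>0$.

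*The upper bound.* Fix a burst $(z,T)$ that cannot be served, and let $a(t)$ be its rates. Divide $[0,kT]$ into $k^2$ intervals of length $T/k$. Let $\mathcal A_{n,k}$ be the event that each interval $I$ contains at least $n\int_Ia_i$ requests for each video $i$.

We claim that, for some $k$ and all large $n$, on $\mathcal A_{n,k}$ every policy has a late request arriving in $[0,kT]$. Otherwise, for every $k$ there are $n\ge k^3$ and an outcome in $\mathcal A_{n,k}$ whose requests in $[0,kT]$ can all be served on time. Keep exactly $\lceil n\int_Ia_i\rceil$ of them for each $I$ and $i$. Let $A^k,X^k$ be their cumulative arrivals and transmissions by option, divided by $n$.

These functions are nondecreasing and satisfy (1) and the capacity constraints. On $[0,kT]$ they also satisfy

$$\sum_{o\in O_i}A_o^k(t)=\int_0^ta_i+O(1/k).$$

By Helly's selection theorem, a subsequence converges pointwise. The limits $A_o$ are Lipschitz because they are nondecreasing with Lipschitz sums, and the limits $X_{o,g,e}$ are Lipschitz by the capacity constraints. The limit is thus a fluid schedule serving the burst, a contradiction.

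For this $k$, (P1) gives $\Pr(\mathcal A_{n,k})=e^{-nTh(z)+o(n)}$. The claim applies to each consecutive window of length $kT$, since other requests can only consume capacity. Every policy therefore has SDTP at least $\Pr(\mathcal A_{n,k})/(nkT\sum_i\lambda_i)$. Hence $E_{\rm cl}\le Th(z)$, and taking the infimum gives $E_{\rm cl}\le J$. ∎

## Appendix B: Proof of Lemma 2

*Capacity.* In slot $k$, the master plan uses at most $\Delta$ times

$$C^1-(1-w_k)C^0+C^0\sum_{j\ge1}x_{k-j}f_{j-K}=C^1+C^0\sum_{j\ge1}x_{k-j}(f_{j-K}-f_j).$$

The difference $f_{j-K}-f_j$ lies in $[0,K/H]$ and vanishes for $j>3H/2$. Any $H/2$ consecutive values of $x$ sum to at most $2$, because $f_j\ge1/2$ for $j\le H/2$ and every $w_k$ is nonnegative. The displayed vector is thus at most $C^1+(6K/H)C^0<C$.

*Rounding.* If batch $k$ is accepted, then in slot $k$ the master plan admits

$$\Delta(w_k\lambda+z_k)+\Delta(1-w_k)\lambda=\Delta(\lambda+z_k)\ge N_k/n .$$

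For each $o\in O_i$, place as many requests for video $i$ as possible on disjoint unit subintervals of $(nA_o[k-1],nA_o[k]]$, and assign them option $o$. Fewer than $|O_i|$ requests remain. For large $n$, these can be sent in full during slot $k$ with the unused capacity, within $2\Delta\le d_1$ of their arrival.

*Deadlines.* During slot $j$, for each $(o,g)$, link $e$ moves at constant speed through the positions from $nX_{o,g,e}[j-1]$ to $nX_{o,g,e}[j]$. It transmits segment $g$ of the request at each position and idles at unoccupied positions. Linear interpolation preserves the order of the links in (1). All positions reached have already been assigned, since $X_{o,g,e}[j]\le A_o[j]$.

By (1), segment $g$ of a request in batch $k$ is delivered by the end of slot $k+k_g$. This is at most $(k_g+2)\Delta\le d_g$ after its arrival. ∎

## Appendix C: Proof of Theorem 2

### A. The Network

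Let $\Lambda=2/\varepsilon$, $\tau=1$ and $d_s+\sigma=2$, so that $d_g=g+1$. Choose an integer $N$ so large that, with $M=N-1/\varepsilon$,

$$\sum_{j=1}^M\frac{\varepsilon}{N-j}\ge2.\tag{4}$$

Define integers by $a_1=0$ and, for $1\le j\le M$,

$$t_j=(\Lambda+1)(a_j+2)/\varepsilon,\qquad a_{j+1}=a_j+t_j+2 .$$

Let $L=a_{M+1}+1$ and $c_0=(\Lambda/t_M)\,\ell(\varepsilon/\Lambda)$. Choose an integer $Q\ge1/(\varepsilon c_0)$.

There are $N$ groups of $Q$ caches. Origin links have $C_e=\Lambda+1$ in groups $1,\dots,M$ and $C_e=1$ in the others. Edge links have a sufficiently large capacity, specified below.

Each cache in a group $j\le M$ is the *home* of one video, which has rate $\lambda_i=\Lambda/t_j$. This video has a first segment of size $t_j$, followed by $L$ segments of size $\varepsilon Q(N-j)$. It can be served in two ways.

- *At home.* The home cache stores every segment except the first.
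- *Away*, at any cache of a later group. Such a cache stores only the first segment.

Serving every request at home shows that the network is stable.

### B. A Clairvoyant Policy

Use slots of length one, and let batch $k$ consist of the arrivals in slot $k-1$. If a video of group $j$ has $ny$ requests in a batch, its *excess* is $Z=(t_jy-\Lambda)^+$ and its *cost* is $(\Lambda/t_j)\ell(Z/\Lambda)$. Call the video *busy* in that batch if $Z>\varepsilon$. A busy video has cost at least $c_0$.

Let $\eta_k$ be the total cost of batch $k$. Accept batch $k$ exactly when

$$\sum_{|k'-k|\le L}\eta_{k'}\le1-3\varepsilon .$$

By (P2) and (P3), it suffices to serve all accepted batches on time.

In an accepted batch $k$, send $\lceil n(Z-1)^+/t_j\rceil$ requests of each video away and keep the others at home. Spread the away requests as evenly as possible over the eligible caches, excluding those whose own video is busy in one of the batches $k,\dots,k+L$. At most $1/c_0\le\varepsilon Q$ caches are excluded, so at least $(1-\varepsilon)Q(N-j)$ remain. Transmit segment $g$ at constant rate in slot $k+g-1$, which meets its deadline.

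We now check the capacities. Since $4(Z-1)^+\le Z^2$ and $4Z(Z-1)^+/(3\Lambda)\le\varepsilon Z^2$, we have

$$4(Z-1)^+\big(1+Z/(3\Lambda)\big)\le(1+\varepsilon)Z^2 .$$

With the lower bound in (2), this gives

$$\frac{\varepsilon(Z-1)^+}{t_j}\le(1+\varepsilon)\frac\Lambda{t_j}\,\ell(Z/\Lambda).$$

Measure loads in units of $n$. The away requests of batch $k$ therefore put a load of at most $\frac{1+\varepsilon}{1-\varepsilon}\eta_k+O(1/n)$ on any origin link, during slots $k+1,\dots,k+L$.

The accepted batches contributing to one slot lie within distance $L$ of each other. The total away load on a link is thus at most

$$\frac{(1+\varepsilon)(1-3\varepsilon)}{1-\varepsilon}+O(1/n)<1-\varepsilon$$

for large $n$. This settles the groups after $M$.

In the other groups, the home load in slot $k$ is at most $\Lambda+\min\{Z,1\}$. If the home video is busy in batch $k$, the link has no away load in that slot. Otherwise the total is at most $\Lambda+\varepsilon+1-\varepsilon$. In both cases the capacity $\Lambda+1$ suffices.

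Accepted batches have size at most a fixed multiple of $n$, so a large constant capacity suffices for the edge links. Hence $E_{\rm cl}\ge1-3\varepsilon$.

### C. A Bound for Every Online Policy

We construct an event in rounds $j=1,\dots,M$, where round $j$ is the interval $[a_j,a_{j+1}]$. In some rounds one video is *tested*. A test in round $j$ concerns the requests for that video arriving in $[a_j,a_j+t_j]$. Each of them that is assigned away by time $a_{j+1}$ adds $\varepsilon Q(N-j)/n$ to the *level* of its cache. Levels start at zero.

At time $a_j$, let $\omega_j$ be the average level in group $j$, and let $m_j$ be the average level in groups $j,\dots,N$. Keep a number $\mu$, initially $1+2\varepsilon$.

- If $\omega_j<m_j-\varepsilon$, there is no test in round $j$.
- Otherwise, test the video whose home has the highest level in group $j$. The test *succeeds* if at least $n(\Lambda+2\mu)$ requests arrive. After the round, multiply $\mu$ by $1-\varepsilon$.

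The policy is online, so the tested video is determined by time $a_j$. Given the past, its number of requests is Poisson with mean $n\Lambda$. By (P1) and (2), the test succeeds with conditional probability at least $e^{-n\varepsilon\mu^2-o(n)}$. There are at most $M$ tests, and

$$\sum_{k\ge0}\varepsilon(1+2\varepsilon)^2(1-\varepsilon)^{2k}=\frac{(1+2\varepsilon)^2}{2-\varepsilon}.$$

Hence, uniformly over online policies,

$$\Pr(\text{all tests succeed})\ge\exp\Big(-n\frac{(1+2\varepsilon)^2}{2-\varepsilon}-o(n)\Big).\tag{5}$$

Suppose that all tests succeed and no tested request is late. Consider a test in round $j$, and let $nx$ of its requests be assigned away. By time $a_{j+1}$, the origin link of the home cache must carry the first segments of all the others. It must also carry at least $t_j$ later segments of each request counted in its level, because those requests arrived by time $a_j-2$. Its level is at least $\omega_j$, so

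$$t_j(\Lambda+2\mu-x)+t_j\omega_j\le(\Lambda+1)a_{j+1}=(\Lambda+1+\varepsilon)t_j .$$

Thus $x\ge2\mu+\omega_j-1-\varepsilon$.

In every round, with $x=0$ if there is no test,

$$m_{j+1}=m_j+\frac{m_j-\omega_j}{N-j}+\varepsilon x .$$

Put $\nu_j=1+2\varepsilon-m_j$. Without a test, $\nu_{j+1}\le\nu_j-\varepsilon/(N-j)$. With a test, substitute the lower bound on $x$. The coefficient of $\omega_j$ is then $\varepsilon-1/(N-j)\ge0$, and $\omega_j\ge m_j-\varepsilon$, so

$$\nu_{j+1}\le(1+\varepsilon)\nu_j-2\varepsilon\mu-\frac{\varepsilon}{N-j}.$$

Initially $\nu_1=\mu$. By induction, with $\mu$ at its current value,

$$\nu_j\le\mu-\sum_{j'<j}\frac{\varepsilon}{N-j'}.$$

Since $\mu\le1+2\varepsilon$, (4) gives $m_{M+1}\ge2$.

Some origin link of capacity $n$ must therefore carry at least $2nL$ units of data by time $a_{M+1}+L<2L$, which is impossible. So a request is late whenever all tests succeed. The argument applies to each consecutive window of length $a_{M+1}$, and (5) gives the bound on $E_{\rm on}$.

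Letting $\varepsilon\downarrow0$ and using Theorem 1 gives the last assertion of the theorem. ∎

## Appendix D: Proof of Theorem 3

### A. Achievability

Fix $\varepsilon,\kappa\in(0,1)$, which also fixes $\Delta$. We prove the following claim.

*For all small $\delta$, every burst with $T\ge\Delta$ and cost at most $\kappa^2\delta E^*$ can be served with capacity $C^0+\delta\beta$ on $[0,T]$ and capacity $C^0$ afterwards.*

Such a burst has $h(z)=O(\delta)$, so $\|z\|=O(\sqrt\delta)$ by (2). Choose a constant $c$ with $\|P(y)\|\le cB(y)$ on $Y$, and put

$$v=\min\Big\{\frac{h(z)}{\kappa\delta E^*},\;c\|z\|\Big\}.$$

Then $vT\le\kappa$ and $v=O(\sqrt\delta)$. In particular, $vd_{\max}\le\kappa$ for small $\delta$. Define

$$F(y)=z\cdot P(y)-\delta\,y\cdot\beta-vB(y).$$

*Step 1: $F\le0$ on $Y$.* This is immediate if $v=c\|z\|$. Otherwise, let $\theta=2\kappa\delta(y\cdot\beta)/V(y)$. Fenchel's inequality $xu\le\ell(x)+e^u-1-u$ gives, for small $\delta$ and uniformly on $Y$,

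$$\theta\,z\cdot P(y)\le h(z)+\sum_i\lambda_i\big(e^{\theta P_i(y)}-1-\theta P_i(y)\big)\le h(z)+\frac{\theta^2V(y)}{2\kappa}=h(z)+\theta\delta\,y\cdot\beta .$$

By the definition of $E^*$, we have $h(z)/\theta\le vB(y)$. Hence $F(y)\le0$.

*Step 2: all price vectors.* The function $\gamma(y)=y\cdot C^0-\lambda\cdot P(y)$ is a maximum of finitely many linear functions. It is nonnegative on the simplex, and its zero set there is $Y$. Hoffman's bound [17] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus $\gamma(y)\ge c'\operatorname{dist}(y,Y)$ on the simplex, for some $c'>0$.

The Lipschitz constant of $F$ is $O(\sqrt\delta)$. For small $\delta$, Step 1 therefore gives $F\le(1-\kappa)\gamma$ on the whole simplex.

*Step 3: a routing.* Consider pairs $(\phi,\psi)$ in which $\phi\in\Phi$ and $\psi$ splits $(1-\kappa)\lambda+z$. Put $\alpha=\kappa\phi+\psi$, which splits $\lambda+z$. Given $y$, choose $\phi$ attaining $B(y)$, and place $\psi$ on options attaining the prices $P_i(y)$. Then

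$$y\cdot(S\alpha-vR\phi-C^0-\delta\beta)\le F(y)-(1-\kappa)\gamma(y)\le0 .$$

The left side is affine in $y$ and in $(\phi,\psi)$, and both range over compact convex sets. By the minimax theorem, a single pair satisfies

$$S\alpha-vR\phi\le C^0+\delta\beta.\tag{6}$$

*Step 4: a schedule.* Let $A_o$ have slope $\alpha_o$ on $[0,T]$ and slope $\phi_o$ afterwards. On every link of $\mathcal P(o,g)$, set

$$X_{o,g,e}(t)=A_o(t)-v\min\{t,T\}\,d_g\phi_o\qquad(t\ge0).$$

The slope of $A_o$ is at least $\kappa\phi_o$, and $vd_g\le\kappa$, so $X_{o,g,e}$ is nondecreasing. Using also $vT\le\kappa$,

$$A_o(t)-A_o(t-d_g)\ge\kappa\phi_o\min\{t,d_g\}\ge v\min\{t,T\}\,d_g\phi_o,$$

so (1) holds. The usage rate is bounded by (6) on $[0,T]$ and equals $S\phi\le C^0$ afterwards. This proves the claim.

Now take $C^1=C^0+(1-\varepsilon)\delta\beta$. For $w\in[\varepsilon,1]$, apply the claim with $(1-\varepsilon)\delta/w$ in place of $\delta$. For small $\delta$, this verifies $\mathsf H(1,G)$ with $G=\kappa^2(1-\varepsilon)\delta E^*$. By Lemma 4, the exponent of FastForward is at least $\kappa^2(1-\varepsilon)^3\delta E^*$. Letting $\kappa\uparrow1$ and $\varepsilon\downarrow0$ gives $\liminf_{\delta\downarrow0}E_{\rm on}/\delta\ge E^*$.

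### B. Converse

Let $y\in Y$ attain $E^*$, and fix $t>B(y)/(y\cdot\beta)$. Consider the burst

$$z_i=\frac{2\delta(y\cdot\beta)\lambda_iP_i(y)}{V(y)},\qquad T=\frac t\delta .$$

It satisfies $z\cdot P(y)=2\delta\,y\cdot\beta$. By (2), its cost is at most $2\delta t(y\cdot\beta)^2/V(y)$.

Suppose it can be served with capacity $C$ along a sequence $\delta\downarrow0$. Put $W=\delta^{-1/2}$ and $\pi_{o,g}=s_{o,g}\sum_{e\in\mathcal P(o,g)}y_e$. For $u\in[T,T+W]$, the deadlines and capacities give

$$\sum_{o,g}\pi_{o,g}A_o(u-d_g)\le y\cdot U(u)\le u\,y\cdot(C^0+\delta\beta).$$

The definitions of $P$ and $Y$ give

$$\sum_{o,g}\pi_{o,g}A_o(u)\ge(u\lambda+Tz)\cdot P(y)=u\,y\cdot C^0+2t\,y\cdot\beta .$$

Subtracting,

$$\sum_{o,g}\pi_{o,g}\big(A_o(u)-A_o(u-d_g)\big)\ge(t-\sqrt\delta)\,y\cdot\beta.\tag{7}$$

Let $\phi_o^\delta=(A_o(T+W)-A_o(T))/W$, which defines a split of $\lambda$. The slopes of the $A_o$ are uniformly bounded, so the average of $A_o(u)-A_o(u-d_g)$ over $u\in[T,T+W]$ is $d_g\phi_o^\delta+O(1/W)$. Averaging (7) therefore gives

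$$y\cdot R\phi^\delta\ge t\,y\cdot\beta-o(1).$$

By (1), we also have

$$W\,S\phi^\delta\le U(T+W+d_{\max})-U(T)\le(W+d_{\max})\,C .$$

Every limit point of $\phi^\delta$ thus lies in $\Phi$. It follows that $B(y)\ge t\,y\cdot\beta$, contrary to the choice of $t$.

Hence the burst cannot be served for small $\delta$, and Lemma 1 gives $E_{\rm cl}\le2\delta t(y\cdot\beta)^2/V(y)$. Letting $t\downarrow B(y)/(y\cdot\beta)$ gives $\limsup_{\delta\downarrow0}E_{\rm cl}/\delta\le E^*$. Since $E_{\rm on}\le E_{\rm cl}$, the theorem follows. ∎
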